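# The Benefit of Asymmetry in Multitask Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitask diffusion strategies let the nodes of a network estimate different parameter vectors while being attracted toward the estimates of their neighbors. The weights of this attraction need not be symmetric. In this paper, we determine what this freedom is worth for $N$ statistically identical nodes with distinct tasks, in the small step-size regime. Symmetric weights, however tuned, give no first-order improvement over non-cooperative LMS. Asymmetric weights can divide the steady-state mean-square deviation by an unbounded factor $N/N_{\rm eff}$, where $N_{\rm eff}$ is the value of an optimization problem over martingale random walks on the tasks. We bound this value through the convex geometry of the tasks. For an unknown affine field on a $D$-dimensional lattice, it is of order $\log N$ for $D=1$, polylogarithmic for $D=2$, and $N^{1/2-1/D}$ up to logarithmic factors for $D\ge3$. Nearest-neighbor links achieve these rates, and the lower bounds hold for every topology.

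## I. Introduction

Networks of adaptive filters are often deployed to observe a quantity that varies from place to place. Each node then has its own parameter vector, or task, to estimate from streaming data. Exchanging estimates averages out gradient noise, but it also pulls each node toward tasks that are not its own.

Several strategies manage this trade-off. Chen, Richard and Sayed [1] couple neighboring estimates through a quadratic penalty with nonnegative weights. In [2], they examine the bias of single-task diffusion in a multitask environment. For symmetric weights, the balance between bias and variance is analyzed in detail in [3], and the task graph is learned from data in [4]. The cooperation weights are optimized in [5] for random tasks with a common mean, where the bias vanishes only on average over the tasks. When the tasks lie in a known subspace, the strategy of [6] attains centralized performance. It allows signed weights and needs a sufficiently connected topology.

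A distinctive feature of [1] is that the influence of node $\ell$ on node $k$ may differ from that of $k$ on $\ell$. To allow this, [1] replaces a global cost by a Nash equilibrium problem. To our knowledge, the following question has not been addressed: *if all nodes have equally good data, can asymmetric weights do substantially better than symmetric ones, and by how much?*

We express the answer through an effective number of tasks $N_{\rm eff}$. It is the smallest achievable total error, in units of the error of one isolated node, as the step-size tends to zero. Our main conclusions for distinct tasks are listed below, where $\tilde\Theta$ hides logarithmic factors.

| Tasks | Symmetric weights | General weights |
|---|---|---|
| In convex position | $N$ | $N$ |
| Affine field on a line | $N$ | $\Theta(\log N)$ |
| Affine field on a planar lattice | $N$ | $\Omega(\log^2N)$ and $O(\log^3N)$ |
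| Affine field on a lattice, $D\ge3$ | $N$ | $\tilde\Theta(N^{1/2-1/D})$ |
| Uniform in a ball, $D\ge3$, complete graph | $N$ | $\tilde\Theta(N^{(D-1)/(D+1)})$ on average |

On the nearest-neighbor lattice, neither symmetric regularization [3] nor the strategy of [6] gives any first-order gain for affine fields (Theorem 1 and Section VI-B).

Some ingredients are borrowed. Barycentric weights with absorbing anchors are used for sensor localization in [7]. The conflict between symmetry, positivity and reproduction of affine functions is known for mesh Laplacians [8]. Dimension-dependent limits and random-walk formulas for noisy consensus appear in [9], [10], where all nodes share a single value.

Section II describes the model, Section III states the optimization problem, and Section IV constructs the weights. Their performance and the matching limits are established in Section V. Section VI works out examples, and Section VII lists what remains open.

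## II. Network model and multitask learning

Boldface letters denote vectors and matrices. We also use the following symbols:

- $\mathcal N_k^-$: the neighbors of node $k$, excluding $k$.
- $\|\cdot\|_F$: the Frobenius norm.
- $\boldsymbol W$: the $N\times L$ matrix whose $k$-th row is the task $\boldsymbol w_k^{\star\top}$.
- $D$: the dimension of the affine span of the tasks.
- $c,C$: positive constants that depend only on $D$ and may change from line to line.

The network is a connected undirected graph with $N\ge2$ nodes. Node $k$ observes $d_k(n)=\boldsymbol x_k^\top(n)\boldsymbol w_k^\star+z_k(n)$. Starting from $\boldsymbol w_k(0)=0$, it runs the multitask diffusion LMS of [1, Algorithm 3]:

$$
\boldsymbol w_k(n+1)=\boldsymbol w_k(n)+\mu\big(d_k(n)-\boldsymbol x_k^\top(n)\boldsymbol w_k(n)\big)\boldsymbol x_k(n)+\mu\sum_{\ell\in\mathcal N_k^-}\rho_{k\ell}\big(\boldsymbol w_\ell(n)-\boldsymbol w_k(n)\big).\tag{1}
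$$

The regularization strength $\eta$ is absorbed into the weights $\rho_{k\ell}\ge0$. The row normalization used in [1] can be restored by adding self-weights, which do not affect (1).

**Assumption 1** (Identical nodes). The regressors are i.i.d. over $k$ and $n$, with $E\{\boldsymbol x\boldsymbol x^\top\}=\boldsymbol I_L$ and finite fourth moments. The noises are i.i.d., zero-mean with variance $\sigma_z^2>0$, and independent of the regressors.

**Assumption 2** (Distinct tasks). The vectors $\boldsymbol w_k^\star$ are pairwise distinct.

Assumption 1 removes the obvious reason for asymmetry, namely that some nodes are more reliable than others. We compare two classes of weights:

- *Reciprocal weights* satisfy $\rho_{k\ell}\le\kappa\rho_{\ell k}$ for a fixed $\kappa\ge1$. They include symmetric weights and the averaging rule $\rho_{k\ell}=\eta/|\mathcal N_k^-|$.
- *General weights* are only required to be nonnegative. In particular, a link may be used in one direction only.

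## III. Problem formulation

### A. Effective number of tasks

The steady-state network mean-square deviation (MSD) is

$$
\zeta(\mu,\rho)=\limsup_{n\to\infty}\frac1N\sum_kE\|\boldsymbol w_k(n)-\boldsymbol w_k^\star\|^2 .
$$

Without cooperation, $\zeta\sim\mu\sigma_z^2L/2$. We therefore define

$$
N_{\rm eff}=\lim_{\mu\to0}\ \inf_{\rho}\ \frac{N\,\zeta(\mu,\rho)}{\mu\sigma_z^2L/2}.\tag{2}
$$

The weights in (2) may depend on $\mu$ and on the tasks, and they are not bounded. The existence of the limit is part of Theorem 1.

### B. Unbiased rules and random walks

Write $\rho_{k\ell}=q_kp_{k\ell}$, where $q_k=\sum_\ell\rho_{k\ell}$ and $\boldsymbol P=[p_{k\ell}]$ is a stochastic matrix whose $k$-th row is supported on $\mathcal N_k^-$. Let $\boldsymbol Q=\operatorname{diag}(q)(\boldsymbol I-\boldsymbol P)$. It will be convenient to allow infinite rates. We call $(q,\boldsymbol P)$, with $q\in[0,\infty]^N$, an *unbiased rule* if

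$$
\boldsymbol w_k^\star=\sum_\ell p_{k\ell}\boldsymbol w_\ell^\star\qquad\text{whenever }q_k>0.\tag{3}
$$

For finite rates, this means $\boldsymbol Q\boldsymbol W=0$. Condition (3) is invariant under injective affine maps of the tasks.

An unbiased rule defines a right-continuous random walk $X_t$. The walk waits at node $k$ for an exponential time of rate $q_k$, and then jumps according to $\boldsymbol P$. Nodes with $q_k=\infty$ are left instantly. By (3), $\boldsymbol w^\star_{X_t}$ is a martingale. Let $[\boldsymbol K_t]_{kj}$ be the probability that the walk started at $k$ is at $j$ at time $t$, and define

$$
F_k=\int_0^\infty2e^{-2t}\sum_j[\boldsymbol K_t]_{kj}^2\,dt,\qquad F=\sum_kF_k .\tag{4}
$$

For finite rates, $\boldsymbol K_t=e^{-t\boldsymbol Q}$. Finally, set $\gamma_k=1/(1+q_k)$, $\boldsymbol\Gamma=\operatorname{diag}(\gamma)$, and

$$
\boldsymbol T(s)=s\boldsymbol\Gamma+(\boldsymbol I-\boldsymbol\Gamma)(\boldsymbol I-\boldsymbol P).
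$$

For finite rates, $\boldsymbol T(s)=\boldsymbol\Gamma(s\boldsymbol I+\boldsymbol Q)$.

**Lemma 1** (Unbiased rules). *Every unbiased rule has the following properties.*

1. *No nonempty set of nodes with positive rates is closed under the transitions of $\boldsymbol P$. Hence the walk makes finitely many jumps almost surely.*
2. *Its value $F$ is a limit of values of unbiased rules with finite rates.*
3. *For $\operatorname{Re}s>0$, the matrix $\boldsymbol T(s)$ is invertible and $\int_0^\infty e^{-st}\boldsymbol K_t\,dt=\boldsymbol T(s)^{-1}\boldsymbol\Gamma$.*

*Proof.* Suppose such a closed set exists, and take a vertex of the convex hull of its tasks. By (3) and Assumption 2, this vertex is a convex combination of other points of the hull, which is impossible.

Next, replace the infinite rates by a finite rate that tends to infinity, keeping the same jump chain and the same unit exponential variables. The finitely many jump times converge, so $\boldsymbol K_t$ converges for every $t>0$. Since $\|\boldsymbol K_t\|_F^2\le N$, the second claim follows by dominated convergence.

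Suppose that $\boldsymbol T(s)\boldsymbol f=0$ with $\boldsymbol f\ne0$. At any $k$ maximizing $|f_k|$, we have

$$
(1-\gamma_k+s\gamma_k)f_k=(1-\gamma_k)\sum_\ell p_{k\ell}f_\ell .
$$

Taking moduli forces $\gamma_k=0$ and shows that every successor of $k$ is also a maximizer. This contradicts the first claim. The transform formula holds for finite rates and passes to the limit just described. ∎

## IV. Unbiased cooperation rules

To make $F$ small, the walk must spread quickly over many nodes. However, a martingale that keeps moving is eventually absorbed, and its distribution may then concentrate on a few nodes. We avoid this in two ways: by slowing the walk near the boundary of the task set, and by sending it to a set of slow nodes that we call *hubs*.

The first rule uses the halfspace depth $h_k$ of Tukey [11]. This is the smallest number of tasks in a closed halfspace containing $\boldsymbol w_k^\star$. Let $\lambda=8(D+2)\ln(N+1)$.

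> **Rule 1: Arbitrary tasks on the complete graph.**
> Each node $k$ independently becomes a hub with probability $\min\{1,\sqrt{\lambda/h_k}\}$. Hubs take $q_k=0$.
>
> Every other node takes $q_k=\infty$. For as long as possible, it selects disjoint sets of at most $D+1$ hubs whose tasks contain $\boldsymbol w_k^\star$ in their convex hull. Row $k$ of $\boldsymbol P$ is the average of the resulting barycentric weight vectors.

The other two rules concern the *lattice model*. Here the nodes are the points $k\in\{0,\dots,M\}^D$, so that $N=(M+1)^D$. The graph contains all nearest-neighbor links, and

$$
\boldsymbol w_k^\star=\boldsymbol w_o+\boldsymbol Hk,\tag{5}
$$

where $\boldsymbol H$ has full column rank. Neither rule needs to know $\boldsymbol w_o$ or $\boldsymbol H$. Let $\boldsymbol Q_1$ be the matrix $\boldsymbol Q$ of the path $\{0,\dots,M\}$ with weights

$$
\rho_{i,i\pm1}=a_i\triangleq\min\{i,M-i\}^2 .
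$$

> **Rule 2: Lattices with $D\le2$.**
> Set $\rho_{k,k\pm e_i}=a_{k_i}/(3D)$ for $i=1,\dots,D$, where $e_i$ is the $i$-th unit vector.

For $D\ge3$ and large $M$, let $b=\ln M$ and $J=\lfloor D/2\rfloor+1$. Split $k=(u,y)$ into its first $J$ and last $D-J$ coordinates. Let $\omega=0$ if $D$ is even and $\omega=\lfloor\sqrt M\rfloor$ if $D$ is odd. We call $y_1$ *free* if $\omega<y_1<M-\omega$. For $i\ge2$, we call $y_i$ free if $0<y_i<M$. The hubs are the nodes at which no $y_i$ is free.

> **Rule 3: Lattices with $D\ge3$.**
> Define an auxiliary walk with the following moves only.
>
> - Each coordinate $u_i$ steps in each direction at rate $a_{u_i}/b$.
> - Each free coordinate $y_i$ steps in each direction at rate $M^2$.
> - At hubs with $y_1\notin\{0,M\}$, the coordinate $y_1$ steps in each direction at rate $\alpha=\omega^2/(Db^3)$.
>
> The rule uses the jump probabilities of this walk. It keeps the rates at the hubs and sets $q_k=\infty$ elsewhere.

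In Rules 2 and 3, opposite steps are equally likely, so (3) holds.

## V. Mean-square error performance analysis

### A. Small step-size behavior

Let $\boldsymbol v_k(n)=\boldsymbol w_k(n)-\boldsymbol w_k^\star$, and let $\boldsymbol V(n)$ have rows $\boldsymbol v_k^\top(n)$. Recursion (1) becomes

$$
\boldsymbol V(n+1)=\boldsymbol B\boldsymbol V(n)-\mu\boldsymbol Q\boldsymbol W+\mu\boldsymbol G(n),\qquad \boldsymbol B=(1-\mu)\boldsymbol I-\mu\boldsymbol Q .
$$

The rows of $\boldsymbol G(n)$ are the transposes of $\boldsymbol g_k=(\boldsymbol I-\boldsymbol x_k\boldsymbol x_k^\top)\boldsymbol v_k+\boldsymbol x_kz_k$. Given the past, they are independent and zero-mean. For a constant $\beta$ determined by the fourth moments,

$$
\sigma_z^2L\le E\|\boldsymbol g_k(n)\|^2\le\sigma_z^2L+\beta E\|\boldsymbol v_k(n)\|^2 .
$$

Orthogonality gives the exact relation

$$
E\|\boldsymbol V(n)\|_F^2=\|E\boldsymbol V(n)\|_F^2+\mu^2\sum_{i=0}^{n-1}\sum_{k,j}[\boldsymbol B^i]_{kj}^2\,E\|\boldsymbol g_j(n-1-i)\|^2 .\tag{6}
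$$

We write $\Sigma=2\mu\sum_{i\ge0}\|\boldsymbol B^i\|_F^2$.

**Theorem 1** (Optimal steady-state MSD). *Under Assumptions 1 and 2, the limit (2) exists and*

$$
N_{\rm eff}=\inf\{F:\ (q,\boldsymbol P)\text{ is an unbiased rule}\}.
$$

*If the infimum in (2) is restricted to reciprocal weights, the limit equals $N$.*

*Proof.* For the upper bound, fix an unbiased rule with finite rates. For small $\mu$, the matrix $\boldsymbol B$ is nonnegative with row sums $1-\mu$, so $E\boldsymbol V(n)\to0$. Since $\boldsymbol B^{\lfloor t/\mu\rfloor}\to e^{-t}\boldsymbol K_t$, dominated convergence gives $\Sigma\to F$ as $\mu\to0$. Once $\beta\mu\Sigma<2$, relation (6) shows by induction that $E\|\boldsymbol V(n)\|_F^2$ is bounded. Taking the upper limit in (6) then yields

$$
N\zeta\le\frac{\mu\sigma_z^2L\,\Sigma/2}{1-\beta\mu\Sigma/2}.
$$

Together with Lemma 1, this proves the upper bound.

For the lower bound, take any sequence of step-sizes $\mu\to0$ and weights along which $\zeta/\mu$ stays bounded. By (6), $\Sigma$ is finite, so $\boldsymbol B$ is stable and

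$$
N\zeta\ge\|\boldsymbol W^o-\boldsymbol W\|_F^2+\mu\sigma_z^2L\,\Sigma/2,\qquad\boldsymbol W^o=(\boldsymbol I+\boldsymbol Q)^{-1}\boldsymbol W .\tag{7}
$$

In particular, $\boldsymbol W^o\to\boldsymbol W$. Pass to a subsequence on which $(\boldsymbol\Gamma,\boldsymbol P)$ converges, and mark the limiting objects with a bar. The identity

$$
\boldsymbol\Gamma(\boldsymbol W^o-\boldsymbol W)+(\boldsymbol I-\boldsymbol\Gamma)(\boldsymbol I-\boldsymbol P)\boldsymbol W^o=0
$$

gives $(\boldsymbol I-\bar{\boldsymbol\Gamma})(\boldsymbol I-\bar{\boldsymbol P})\boldsymbol W=0$. The limit is therefore an unbiased rule.

By Parseval's identity,

$$
\Sigma=\frac1\pi\int_{|\xi|\le\pi/\mu}\big\|(s_\mu\boldsymbol I+\boldsymbol Q)^{-1}\big\|_F^2\,d\xi,\qquad s_\mu=1+\frac{e^{\mathrm i\mu\xi}-1}{\mu}.
$$

For each $\xi$, Lemma 1 shows that $(s_\mu\boldsymbol I+\boldsymbol Q)^{-1}=\boldsymbol T(s_\mu)^{-1}\boldsymbol\Gamma$ converges to $\bar{\boldsymbol T}(1+\mathrm i\xi)^{-1}\bar{\boldsymbol\Gamma}$. This is the Fourier transform of $e^{-t}\bar{\boldsymbol K}_t$, $t\ge0$. Fatou's lemma and Plancherel's theorem give $\liminf\Sigma\ge\bar F$, and (7) yields the lower bound.

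Suppose finally that the weights are reciprocal. If $\bar q_k>0$ and $\bar p_{k\ell}>0$, then $\rho_{k\ell}$ stays away from zero. So does $\rho_{\ell k}$, and hence $\bar q_\ell>0$. The set $\{k:\bar q_k>0\}$ is thus closed, and it is empty by Lemma 1. Therefore $\bar F=N$, a value that $\rho=0$ attains. ∎

**Corollary 1** (When cooperation helps). *We have $N_{\rm eff}<N$ if and only if some task lies in the convex hull of the tasks of its neighbors. Moreover, $N_{\rm eff}$ is at least the number of vertices of the convex hull of all tasks.*

*Proof.* A node whose task is outside the hull of its neighbors' tasks must have $q_k=0$, and then $F_k=1$. This applies to every vertex. If (3) can be met at node $k$, take $q_k=\infty$ and all other rates zero. Then $F_k=\sum_\ell p_{k\ell}^2<1$ by Assumption 2. ∎

### B. Arbitrary task configurations

An unbiased rule faces three conflicting requirements. The walk must occupy many nodes. Each of those nodes must be left quickly, or its own error remains large. Yet a bounded martingale can only make a limited number of jumps. The next result combines the three.

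**Theorem 2** (Square-root lower bound). *Let $\Delta$ and $\delta$ be the largest and smallest distances between two tasks. On every graph,*

$$
N_{\rm eff}\ge\sqrt{\frac{N}{1+2\Delta^2/\delta^2}} .
$$

*Proof.* By Theorem 1 and Lemma 1, it suffices to consider an unbiased rule with finite rates. Define the probability vector

$$
\nu_j=\frac1N\sum_k\int_0^\infty2e^{-2t}[\boldsymbol K_t]_{kj}\,dt .
$$

Jensen's inequality and the bound $[\boldsymbol K_t]_{jj}\ge e^{-q_jt}$ give, respectively,

$$
\sum_j\nu_j^2\le\frac FN,\qquad\sum_j\frac1{1+q_j}\le F .
$$

For the walk started at $k$, let $m(t)=E\|\boldsymbol w^\star_{X_t}-\boldsymbol w_k^\star\|^2\le\Delta^2$. By (3), the cross term in its derivative vanishes, so

$$
m'(t)=\sum_j[\boldsymbol K_t]_{kj}\sum_\ell\rho_{j\ell}\|\boldsymbol w_\ell^\star-\boldsymbol w_j^\star\|^2\ge\delta^2\sum_j[\boldsymbol K_t]_{kj}\,q_j .
$$

Integration by parts gives $\int_0^\infty2e^{-2t}m'(t)\,dt\le2\Delta^2$. Averaging over $k$, we obtain $\sum_j\nu_jq_j\le2\Delta^2/\delta^2$. Hölder's inequality with three factors now yields

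$$
1=\Big(\sum_j\nu_j\Big)^3\le\sum_j\nu_j^2\cdot\sum_j\nu_j(1+q_j)\cdot\sum_j\frac1{1+q_j}\le\frac{F^2}{N}\Big(1+\frac{2\Delta^2}{\delta^2}\Big).\qquad∎
$$

**Theorem 3** (Depth upper bound). *On the complete graph,*

$$
N_{\rm eff}\le3\sum_k\min\Big\{1,\sqrt{\lambda/h_k}\Big\}.\tag{8}
$$

*Proof.* We analyze Rule 1 by a sampling argument of the kind used for $\varepsilon$-nets [12]. Consider a closed halfspace containing $n>\lambda$ tasks. Each of them has depth at most $n$, so the expected number of hubs in the halfspace is at least $\sqrt{\lambda n}>\lambda$. By the Chernoff bound, it contains fewer than $\sqrt{\lambda n}/2$ hubs with probability at most $e^{-\lambda/8}$.

Halfspaces cut out at most $(N+1)^{D+1}$ subsets of the tasks. The probability of any such failure is thus at most $1/(N+1)\le1/3$. By Markov's inequality, the number of hubs exceeds twice the sum in (8) with probability at most $1/2$. Fix an outcome that avoids both events.

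A non-hub $k$ has $h_k>\lambda$. Every closed halfspace containing its task therefore contains at least $n_k=\sqrt{\lambda h_k}/2$ hub tasks. As long as fewer than $n_k$ hubs have been used, $\boldsymbol w_k^\star$ cannot be separated from the remaining ones. By Carathéodory's theorem, it lies in the hull of at most $D+1$ of them. Rule 1 thus finds at least $n_k/(D+1)$ disjoint sets, and

$$
F_k=\sum_\ell p_{k\ell}^2\le\frac{D+1}{n_k}\le\sqrt{\lambda/h_k}.
$$

Each hub has $F_k=1$. Summing over the nodes gives (8). ∎

**Corollary 2** (Random tasks). *Let the tasks be drawn independently from a fixed density on $\mathbb R^D$, and let the graph be complete. Then $E\{N_{\rm eff}\}=o(N)$. For the uniform density on a ball with $D\ge3$,*

$$
c\,N^{\frac{D-1}{D+1}}\le E\{N_{\rm eff}\}\le C\,N^{\frac{D-1}{D+1}}(\ln N)^{3/2}.
$$

*Proof.* Almost surely, $\boldsymbol w_1^\star$ is interior to the convex hull of the support. By continuity and compactness, the halfspaces containing it then have probabilities bounded away from zero. The uniform law of large numbers for halfspaces gives $\liminf h_1/N>0$. The first claim follows from (8) by dominated convergence.

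For the unit ball, the expected number of hull vertices is of order $N^{(D-1)/(D+1)}$ [13], so Corollary 1 gives the lower bound.

For the upper bound, condition on $\boldsymbol w_k^\star$ being at distance $r$ from the sphere. The box centered there, with radial half-side $r/2$ and tangential half-sides $\sqrt{r/(2D)}$, lies in the ball. Each of its $2^D$ orthants has probability $p\ge c\,r^{(D+1)/2}$, and every closed halfspace containing the center contains an orthant. If $Y$ is binomial with parameters $N-1$ and $p$, then $E(1+Y)^{-1}\le1/(Np)$. Hence

$$
E\{h_k^{-1/2}\}\le C\int_0^1\min\{1,N^{-1/2}r^{-(D+1)/4}\}\,dr\le C\,N^{-2/(D+1)}\ln N .
$$

Substituting into (8) completes the proof. ∎

### C. Affine fields on lattices

We first bound the spreading of the one-dimensional walk.

**Lemma 2** (Walk on a path). *For $M\ge2$ and $t\ge0$,*

$$
\phi(t)\triangleq\|e^{-t\boldsymbol Q_1}\|_F^2\le C\,(\ln M)\,e^{3t}\,(t+M^{-2})^{-1/2}.
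$$

*Proof.* Let $\boldsymbol\Lambda$ be the symmetric Laplacian of the path with edge weights $a_i+a_{i+1}$. With $a_{-1}=a_{M+1}=0$,

$$
\boldsymbol Q_1+\boldsymbol Q_1^\top=\boldsymbol\Lambda-\operatorname{diag}(a_{i-1}-2a_i+a_{i+1})\succeq\boldsymbol\Lambda-2\boldsymbol I .
$$

Every real square matrix satisfies $\operatorname{tr}(e^{\boldsymbol A}e^{\boldsymbol A^\top})\le\operatorname{tr}e^{\boldsymbol A+\boldsymbol A^\top}$ [14]. Therefore $\phi(t)\le e^{2t}\operatorname{tr}e^{-t\boldsymbol\Lambda}$.

Isolate the two endpoints, and cut each half of the path into blocks on which $\lfloor\log_2\min\{i,M-i\}\rfloor$ is constant. Deleting edges can only decrease $\boldsymbol\Lambda$ in the semidefinite order. There are at most $C\ln M$ blocks, and a block of $n$ nodes has edge weights at least $n^2$. Its ordered eigenvalues are thus at least $4n^2\sin^2(\pi i/2n)\ge i^2$, for $i=0,\dots,n-1$. The claim follows from

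$$
\sum_{i=0}^Me^{-ti^2}\le1+\min\{M,t^{-1/2}\}\le Ce^t(t+M^{-2})^{-1/2}.\qquad∎
$$

**Theorem 4** (Lattice networks). *In the lattice model, for all sufficiently large $M$,*

$$
\begin{aligned}
c\ln N&\le N_{\rm eff}\le C\ln N &&(D=1),\\
c\ln^2N&\le N_{\rm eff}\le C\ln^3N &&(D=2),\\
(2D)^{-1/2}N^{\frac12-\frac1D}&\le N_{\rm eff}\le N^{\frac12-\frac1D}(\ln N)^C &&(D\ge3).
\end{aligned}
$$

*The lower bounds hold even on the complete graph. The upper bounds are achieved by Rules 2 and 3, which use nearest-neighbor links only.*

*Proof.* By affine invariance, we may identify each task with its lattice point.

*Lower bounds.* For $D\ge3$, apply Theorem 2 with $\delta=1$ and $\Delta^2=DM^2$. For $D\le2$, fix a node $k$ and consider the affine function

$$
f(j)=1-\frac1{2D}\sum_{i=1}^D\frac{j_i}{k_i+1}.
$$

For the walk started at $k$, we have $Ef(X_t)=f(k)\ge1/2$. Since $f\le1$, the walk is in $\{f>0\}$ with probability at least $1/2$. This set has at most $(2D)^D\prod_i(k_i+1)$ nodes. The Cauchy–Schwarz inequality gives $F_k\ge c/\prod_i(k_i+1)$, and summing gives $F\ge c\ln^DN$.

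*Upper bounds for $D\le2$.* Under Rule 2, the coordinates move independently. By Lemma 2,

$$
F=\int_0^\infty2e^{-2t}\phi\Big(\frac t{3D}\Big)^Ddt\le C(\ln M)^D\int_0^\infty e^{-t}(t+M^{-2})^{-D/2}dt .
$$

The last integral is $O(1)$ for $D=1$ and $O(\ln M)$ for $D=2$.

*Upper bound for $D\ge3$.* We write $\lessapprox$ for an inequality that holds up to a factor $Cb^C$. Times $t>Db$ contribute at most $NM^{-2D}\le1$ to $F$, so we restrict attention to $t\le Db$.

In the auxiliary walk of Rule 3, $u$ and $y$ evolve independently. The walk $X_t$ is obtained by deleting the time spent outside the hubs. Thus $X_t=(u(A_t),y(A_t))$, where the clock $A_t$ depends only on the path of $y$. If $\tau$ is the first time at a hub and $\tau'$ is the total time outside the hubs, then

$$
t+\tau\le A_t\le t+\tau'.
$$

We first control $\tau'$. The total time during which $y_i$ is free is stochastically dominated by the absorption time at $\{0,M\}$ of a simple walk with rate $M^2$ in each direction. From any starting point, this time has mean at most $1/8$. By the Markov property, it exceeds an integer $n$ with probability at most $8^{-n}$. Hence $\Pr\{\tau'>Cb\}\le M^{-D}$ for a suitable $C$.

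To control $\tau$, let $Z$ be a simple walk on $\mathbb Z$ started at $0$, with unit rate in each direction. For $0\le\theta\le1$, the exponential martingale gives $\Pr\{\sup_{t\le T}|Z_t|\ge r\}\le2e^{-\theta r+2T\theta^2}$. Taking $\theta=b^2/(4r)$, we obtain for large $M$

$$
\Pr\Big\{\sup_{t\le r^2/b^2}|Z_t|\ge r\Big\}\le2e^{-b^2/8}\le M^{-D}\qquad(r\ge b^2).\tag{9}
$$

For a starting point $y$, let $r_i$ be the distance from $y_i$ to its nearest non-free value. Set $r=\max_ir_i$ and $\epsilon_y=(1+r)^2/M^2$. We claim that the event

$$
\Omega=\big\{\tau'\le Cb,\ \ \tau+M^{-2}\ge\epsilon_y/(4b^4)\big\}
$$

has probability at least $1-2M^{-D}$. Indeed, its second condition is automatic if $r<b^2$, and is controlled by (9) otherwise. On $\Omega$, the ratio $A_t/b$ is bounded, so Lemma 2 gives $\phi(A_t/b)\lessapprox(t+\epsilon_y)^{-1/2}$.

The $(y,y')$ block of $\boldsymbol K_t$ is

$$
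E_y\Big\{\mathbf 1_{\{y(A_t)=y'\}}\big(e^{-A_t\boldsymbol Q_1/b}\big)^{\otimes J}\Big\},
$$

and the Kronecker power has Frobenius norm $\phi(A_t/b)^{J/2}$. The part of $\boldsymbol K_t$ coming from the complement of $\Omega$ is nonnegative with row sums at most $2M^{-D}$, so its Frobenius norm is bounded. Applying the triangle inequality to each block of the remaining part gives

$$
\|\boldsymbol K_t\|_F^2\lessapprox1+\sum_y(t+\epsilon_y)^{-J/2}\chi_t(y),\qquad\chi_t(y)=\sum_{y'}\Pr\nolimits_y\{y(A_t)=y'\}^2 .\tag{10}
$$

We always have $\chi_t(y)\le1$. A better bound holds when $D$ is odd and $y_1$ is initially free. In that case, consider $\omega-\min\{y_1,M-y_1\}$ at time $A_t$. It starts at $0$, steps at rate $\alpha$ in each direction, and is absorbed at $\omega$. A step from $0$ to $-1$ is cancelled, because the deleted excursion ends at $y_1=\omega$ or $y_1=M-\omega$.

Until absorption, this process therefore has the law of $\max\{Z_{\alpha t},-1-Z_{\alpha t}\}$. Since $\alpha t\le\omega^2/b^2$, absorption has probability at most $M^{-D}$ by (9). The standard bound $\max_i\Pr\{Z_T=i\}\le CT^{-1/2}$ then gives

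$$
\chi_t(y)\le\max_{y'}\Pr\nolimits_y\{y(A_t)=y'\}\le C(\alpha t)^{-1/2}+M^{-D}\lessapprox(Mt)^{-1/2}.\tag{11}
$$

It remains to integrate (10). For $J\ge2$,

$$
\int_0^{Db}\frac{dt}{(t+\epsilon_y)^{J/2}}\lessapprox\Big(\frac M{1+r}\Big)^{J-2},\qquad
\int_0^{\infty}\frac{t^{-1/2}\,dt}{(t+\epsilon_y)^{J/2}}\le C\Big(\frac M{1+r}\Big)^{J-1}.
$$

Moreover, for an integer $0\le p\le D$, the sum of $\big(M/(1+\max_ir_i)\big)^p$ over $(r_1,\dots,r_p)\in\{0,\dots,M\}^p$ is at most $CM^pb$. There are three cases.

- If $D$ is even, then $y$ has $J-2$ coordinates. The first integral gives a total $\lessapprox M^{J-2}=M^{D/2-1}$.
- If $D$ is odd and $y_1$ is not free, there are $2(\omega+1)$ values of $y_1$ and $J-2$ other coordinates. The first integral gives a total $\lessapprox\omega M^{J-2}\le M^{D/2-1}$.
- If $D$ is odd and $y_1$ is free, then (11) and the second integral, summed over $J-1$ coordinates, give a total $\lessapprox M^{J-3/2}=M^{D/2-1}$.

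Hence $F\lessapprox M^{D/2-1}\le N^{1/2-1/D}$. ∎

Theorem 4 also shows that the square root in (8) cannot be improved uniformly in $D$. On the lattice, $h_k\ge\prod_i(1+\min\{k_i,M-k_i\})$. For $1/2<\vartheta<1$, this gives $\sum_kh_k^{-\vartheta}=O(N^{1-\vartheta})$, which is polynomially smaller than $N^{1/2-1/D}$ when $D$ is large.

## VI. Examples

### A. Three collinear tasks

Consider a path of three nodes with $\boldsymbol w_2^\star=(\boldsymbol w_1^\star+\boldsymbol w_3^\star)/2$. Condition (3) forces $q_1=q_3=0$ and $p_{21}=p_{23}=1/2$. From (4),

$$
F_2=\frac12-\frac2{2+q_2}+\frac3{2(1+q_2)} .
$$

The minimum is $2\sqrt3-3$, attained at $q_2=2+2\sqrt3$. Thus $N_{\rm eff}=2\sqrt3-1\approx2.46$. The middle node more than halves its error, however far apart the tasks are.

### B. Monitoring a field with an unknown gradient

On a line of sensors, Rule 2 reads $\rho_{k,k\pm1}=\min\{k,M-k\}^2/3$. It divides the network MSD by a factor of order $N/\log N$ for every affine field. The mean error still decays at the non-cooperative rate $1-\mu$.

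The subspace strategy of [6] gives no gain here, nor on any nearest-neighbor lattice. Its combination matrix and the transpose of that matrix must both reproduce all affine fields. Along each lattice line, this forces $\boldsymbol A_{i,i+1}=\boldsymbol A_{i,i-1}$ and $\boldsymbol A_{i+1,i}=\boldsymbol A_{i-1,i}$, where blocks outside the lattice are zero. Induction from the boundary shows that all off-diagonal blocks vanish.

With enough additional links and signed weights, [6] reaches the centralized value $D+1$. The lower bounds in Theorem 4 show that recursion (1) cannot do so with nonnegative weights on any topology.

### C. Imperfect models

Suppose that a finite-rate rule is designed for tasks $\boldsymbol W'$, and that each true task is within $\varepsilon$ of its nominal value. The bias is $((\boldsymbol I+\boldsymbol Q)^{-1}-\boldsymbol I)(\boldsymbol W-\boldsymbol W')$. Since $(\boldsymbol I+\boldsymbol Q)^{-1}$ is stochastic, the bias at each node is at most $2\varepsilon$, whatever the size of the weights.

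The upper bounds also extend to unequal nodes with $\boldsymbol I\preceq\boldsymbol R_{x,k}\preceq\bar\lambda\boldsymbol I$ and noise variances at most $\sigma_z^2$. For small $\mu$, each block of the $i$-th power of the mean transition matrix has norm at most $[\boldsymbol B^i]_{kj}$. The first part of the proof of Theorem 1 then applies with $\sigma_z^2$ replaced by $\bar\lambda\sigma_z^2$.

## VII. Conclusion and perspectives

We determined what asymmetric regularization contributes to multitask diffusion LMS when the nodes are identical and the tasks are distinct. Reciprocal weights bring no first-order gain. Once one-way links are allowed, the gain can be unbounded. It is limited by the extreme tasks and by the square-root bound of Theorem 2, which is sharp on lattices of dimension at least three up to logarithmic factors.

These results take $\mu\to0$ with the network and tasks fixed. They do not conflict with the gains of symmetric regularization in [1], [3], which arise when task differences are comparable to the estimation noise. Our rules also require the affine relations among the tasks to be known. In the lattice model, the node positions supply them.

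Several questions remain open: the exact logarithmic factors for $D\ge2$, the exponent for Gaussian tasks, the extension to clusters with several nodes, and whether unbiased weights can be learned online.
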